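# Orbit Averaging Does Not Delay Denoising for Gaussian Weights, but Can for Designed Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a denoiser's features over a symmetry group shrinks their Gram matrix, which can slow the convergence of its parameters. This paper asks whether averaging ever gives a worse denoiser at the same training time. For Gaussian weights in high dimension, it does not. Up to a vanishing error, the averaged model has the smaller loss at all times, for every compact group, every invariant data law with bounded second-moment matrix, and all growing widths up to polynomial size. Each model follows the infinite-width learning curve during the idle time of a queue, and averaging deletes jobs from that queue. For designed weights, averaging can delay any loss level by an arbitrarily large factor. We characterize all limiting pairs of learning curves by an inequality between their Laplace transforms. Finally, removing half of the feature variance in every direction rules out delay, and no smaller fraction does.

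## 1 Introduction

Diffusion models learn different parts of their target at different times (Bonnaire et al., 2025). Anonymous (2027) studies how symmetry affects this schedule. That paper compares a frozen-feature denoiser, Base-RFM, with its orbit average, Avg-RFM. On invariant data, averaging preserves the target–feature correlations and reduces the Gram matrix. Some blocks of parameters then converge more slowly, an effect named *selective delay*.

These delays measure each model's distance from its own limit, and averaging also moves that limit. They therefore leave open a question about predictions: **at equal training time, can Avg-RFM be the worse denoiser?** The ordering of the Gram matrices does not settle it, because the gradient-flow filter is not monotone as a matrix function.

The answer depends on how the weights are chosen. With Gaussian weights, finite width acts as a stream of interruptions to the infinite-width dynamics. Every kernel mode causes interruptions, including the non-invariant modes that carry no target. Averaging removes these modes and so saves time. With designed weights, orbit variation can mask a strong but misleading feature, which averaging then exposes.

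**Contributions.**

1. For Gaussian weights, we represent both learning curves by coupled queues and prove that averaging causes no loss delay, uniformly over all training times.
2. For arbitrary weights, we determine all attainable pairs of learning curves. All of them occur with standard Gaussian data, normalized weights, and any prescribed nontrivial compact matrix group.
3. We identify $1/2$ as the sharp threshold of retained variance that excludes loss delay.

**Organization.** Sections 2–4 give earlier work, background, and the models. Section 5 states the results, Section 6 works through examples, and Section 7 concludes. The proofs are in Appendices A–C.

## 2 Related Work

The results draw on three lines of work.

**Averaging and augmentation.** Averaging reduces a convex risk at fixed parameters (Lyle et al., 2020; Elesedy & Zaidi, 2021). Mei et al. (2021) quantify its benefit for random-feature ridge regression on the sphere and the hypercube. Morisset et al. (2026) give asymptotic errors for random-feature regression with augmentation. For training dynamics, augmented and equivariant flows can agree on equivariant parameters (Nordenfors et al., 2025). Augmentation and feature averaging also have the same mean-field dynamics (Maass & Fontbona, 2024). We compare whole trajectories in the finite-width regime where they differ.

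**Random-feature learning curves.** Finite width acts through an effective ridge parameter (Louart et al., 2018; Jacot et al., 2020). Time-dependent formulas appear in Bodin & Macris (2021) and Bordelon et al. (2024). Kernel analyses of diffusion training include Latourelle-Vigeant et al. (2026) and Urfin et al. (2026). The fixed-point equation and the leave-one-out method used below are standard. However, Louart et al. work with proportional dimensions, and dimension-free results assume concentration of whitened features (Cheng & Montanari, 2024; Defilippis et al., 2024; Cheng, 2026). Neither hypothesis is available for general orbit averages at polynomial width, so Lemma A.1 works from a Lipschitz bound instead. We then read the fixed-point equation as the classical first-passage equation of a queue (Bertoin, 1996, Chapter VII).

**Compressions and interpolation.** The necessary condition in Theorem 5.3 is a case of Jensen's operator inequality (Hansen & Pedersen, 2003). Its converse combines the theorem of Ameur (2003) on Hilbert couples with a construction showing that orbit averaging can simulate every finite-dimensional compression.

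## 3 Preliminaries

**Notation.** The operator $u\otimes v$ sends $x$ to $\langle v,x\rangle u$. For operators, $\|\cdot\|$ is the operator norm, and for random variables, $\|\cdot\|_r$ is the $L^r$ norm. The Laplace transform is $\widehat f(s)=\int_0^\infty e^{-s\tau}f(\tau)\,d\tau$.

Let $\mathcal C$ be the class of functions $\tau\mapsto\int e^{-\tau x}\,d\mu(x)$ on $(0,\infty)$, where $\mu$ is a probability measure on $[0,\infty]$. These are the completely monotone functions bounded by one. Pointwise convergence in $\mathcal C$ is weak convergence of the measures, so $\mathcal C$ is compact and metrizable.

### 3.1 Diffusion denoising

Fix $t>0$ and a data law $\mu_0$ on $\mathbb R^d$ with finite second moments. Put
$$X_t=e^{-t}X+\sqrt{\Delta_t}\,\xi,\qquad \Delta_t=1-e^{-2t},$$
with independent $X\sim\mu_0$ and $\xi\sim\mathcal N(0,I_d)$. Let $p_t$ be the density of $X_t$ and let $\mathcal H=L^2(p_t)$. The score satisfies $\nabla\log p_t(X_t)=\mathbb E[-\xi/\sqrt{\Delta_t}\mid X_t]$.

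### 3.2 Orbit averaging

Let $G\subseteq O(d)$ be compact, and assume throughout that $\mu_0$ is $G$-invariant. The Haar average $(\mathsf Pf)(z)=\int_G f(gz)\,dg$ is an orthogonal projector on $\mathcal H$. The matrix $P_G=\int_G g\,dg$ projects onto the fixed space $\mathrm{Fix}(G)$, which we assume is nonzero.

## 4 Problem Setup

We use the models and target of Anonymous (2027).

### 4.1 Matched models

For an activation $\sigma$, write $\phi_w(z)=\sigma(w^\top z/\sqrt d)$. A weight matrix $W$ with rows $w_1,\dots,w_p$ defines a *matched pair* with features
$$\phi_{\mathrm{base},i}=\phi_{w_i}\in\mathcal H,\qquad \phi_{\mathrm{avg},i}=\mathsf P\phi_{w_i}.$$
Model $M\in\{\mathrm{base},\mathrm{avg}\}$ predicts $f_M=p^{-1/2}A_M\phi_M$. Its Gram matrix is $U_M=\mathbb E[\phi_M(X_t)\phi_M(X_t)^\top]$.

### 4.2 Target and loss

The target is $y=P_G\nabla\log p_t$. Its coordinates $y_a$ are invariant functions, so $R=\mathbb E[y(X_t)\phi_M(X_t)^\top]$ is the same for both models. Gradient flow on the denoising loss is
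$$\dot A_M=-\tfrac12\,(A_MU_M-\sqrt p\,R),\qquad A_M(0)=0.$$
Our time $\tau$ is that of Anonymous (2027) multiplied by the common factor $4\Delta_td/p$.

With $J=\mathbb E\|y(X_t)\|^2\in(0,\infty)$, the *learning curve* is
$$L_M(\tau)=J^{-1}\,\mathbb E\|f_M(\tau,X_t)-y(X_t)\|^2 .$$
It equals the denoising loss up to an increasing affine map shared by both models.

If $\mu_0$ is the population, $L_M$ is the true projected-score error. If $\mu_0$ is the orbit completion of a training sample, $L_M$ measures the distance to the projected empirical score. In that case, Base-RFM is trained with full data augmentation, and the loss of Avg-RFM is unchanged by the completion.

## 5 Main Results

We first write the learning curves in spectral form. We then treat Gaussian weights, arbitrary weights, and strong variance removal.

### 5.1 Dynamics and loss delay

Define operators on $\mathcal H$ by
$$K_M=\sum_{i=1}^p\phi_{M,i}\otimes\phi_{M,i},\qquad \varrho=J^{-1}\sum_{a=1}^d y_a\otimes y_a .$$
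Then $K_{\rm avg}=\mathsf PK_{\rm base}\mathsf P$, $\mathsf P\varrho=\varrho$, and $\operatorname{Tr}\varrho=1$. The nonzero spectra of $K_M$ and $U_M$ agree. The $a$th coordinate of the residual $y-f_M$ is $e^{-\tau K_M/2}y_a$, so
$$L_M(\tau)=\operatorname{Tr}(\varrho e^{-\tau K_M})=1-\frac{\tau}{J}\operatorname{Tr}\big(R\,F(\tau U_M)R^\top\big),\qquad F(x)=\frac{1-e^{-x}}x. \tag{1}$$

A *loss delay* occurs at time $\tau$ if $L_{\rm avg}(\tau)>L_{\rm base}(\tau)$. Since $U_{\rm avg}\preceq U_{\rm base}$ and $F$ decreases, there is none when the two Gram matrices commute. In general they do not commute.

### 5.2 Gaussian weight case

**Assumptions.** Let $d\to\infty$ with $t$, a Lipschitz activation $\sigma$, and a constant $C$ fixed. The group, data law, and width may depend on $d$, subject to
$$\|\mathbb E XX^\top\|\le C,\qquad p\to\infty,\qquad p\le d^{\,C}.$$
The rows of $W$ are independent $\mathcal N(0,I_d)$ vectors.

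Put $\bar K_M=\mathbb E_WK_M$. Since $\phi_w(gz)=\phi_{g^\top w}(z)$ and the weight law is invariant, $\bar K_{\rm base}$ commutes with $\mathsf P$. Hence
$$\bar K_{\rm base}=\bar K_{\rm avg}\oplus\bar K_\perp, \tag{2}$$
where $\bar K_\perp$ acts on $\ker\mathsf P$. The mean-kernel, or infinite-width, curve $L_\infty(\tau)=\operatorname{Tr}(\varrho e^{-\tau\bar K_M})$ is therefore common to both models.

Associate a single-server queue with each model. For every positive eigenvalue $\lambda$ of $\bar K_M$, counted with multiplicity, jobs arrive at Poisson rate $\lambda/p$. Their lengths are exponential with mean $1/\lambda$, and all arrivals and lengths are independent. The total arrival rate $\operatorname{Tr}\bar K_M/p$ is finite. Let $Z_M(u)$ be the total length of the jobs that have arrived by time $u$, and define
$$I_M(\tau)=\sup_{0\le u\le\tau}\big(u-Z_M(u)\big),\qquad \widetilde L_M(\tau)=\mathbb E\,L_\infty\big(I_M(\tau)\big).$$
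Thus $I_M(\tau)$ is the server's idle time up to $\tau$.

**Theorem 5.1** (No loss delay for Gaussian weights, proof in Appendix A). *Under these assumptions, the following hold.*

*(a) For each fixed $T$ and both models, $\sup_{\tau\le T}|L_M(\tau)-\widetilde L_M(\tau)|\to0$ in probability.*

*(b) For every $\tau\ge0$,*
$$\widetilde L_{\rm base}(\tau)-\widetilde L_{\rm avg}(\tau)\ \ge\ \pi(\tau)\big[\widetilde L_{\rm avg}(\tau/2)-\widetilde L_{\rm avg}(\tau)\big]\ \ge\ 0,$$
*where $\pi(\tau)=1-\exp\!\big(-\tfrac{\tau}{2p}\operatorname{Tr}(\bar K_\perp e^{-\tau\bar K_\perp/2})\big)$.*

*(c) If $\sigma$ is not affine, then*
$$\boxed{\ \sup_{\tau\ge0}\big[L_{\rm avg}(\tau)-L_{\rm base}(\tau)\big]\longrightarrow0\quad\text{in probability.}\ }$$

*Remark 5.2 (Mechanism).* Non-invariant modes have no effect on $L_\infty$, but they keep the server busy. Averaging deletes exactly their jobs, and part (b) bounds the resulting gain from below.

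The theorem needs no independence or Gaussianity of the data and no bound on the size of the group. In particular, it applies to any training set whose second-moment matrix is bounded as above. Avg-RFM then fits the projected empirical score at least as fast as augmented Base-RFM, up to a vanishing loss error. In this sense, averaging does not postpone memorization beyond what augmentation already does.

### 5.3 Arbitrary weight case

Call $(b,a)\in\mathcal C^2$ *attainable* if there are matched pairs and time units $c_n>0$ such that
$$L^{(n)}_{\rm base}(c_n\tau)\to b(\tau),\qquad L^{(n)}_{\rm avg}(c_n\tau)\to a(\tau)\qquad\text{for all }\tau>0.$$

**Assumptions.** For the construction, fix any nontrivial compact matrix group. Fix an activation that is square-integrable under the standard Gaussian law, with Hermite coefficients $a_k=\mathbb E[\sigma(Z)\mathrm{He}_k(Z)]$ satisfying $a_0=0$ and $a_1a_2\neq0$. This includes the activations $\tanh z+\beta(\tanh^2z-\mathbb E\tanh^2Z)$, $\beta\ne0$, used by Anonymous (2027).

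**Theorem 5.3** (All pairs of learning curves, proof in Appendix B). *A pair $(b,a)\in\mathcal C^2$ is attainable if and only if*
$$\boxed{\ \widehat a(s)\le\widehat b(s)\quad\text{for all }s>0.\ } \tag{3}$$
*Every such pair is attainable with the prescribed activation, faithful actions of the prescribed group, standard Gaussian data, $\dim\mathrm{Fix}(G)=1$, and rows of norm $\sqrt d$.*

**Corollary 5.4** (Unbounded loss delay, proof in Appendix B). *The pair $b(\tau)=e^{-\tau}$, $a(\tau)=(1+\tau)^{-2}$ is attainable. Moreover, for every $\varepsilon\in(0,1)$ and $D>1$, there is a matched pair of the above kind in which Avg-RFM needs more than $D$ times as long as Base-RFM to reach loss $\varepsilon$.*

*Remark 5.5.* Condition (3) says that averaging never hurts in expectation when training stops at an independent exponential time. The theorem shows that symmetry imposes no other relation between the limiting curves. The conclusion of Theorem 5.1 thus depends on the weight distribution.

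### 5.4 Strong variance removal

Anonymous (2027) describes averaging by the fraction of feature variance it retains. A matrix version of that quantity gives a criterion valid at every width.

**Theorem 5.6** (Sharp retention threshold, proof in Appendix C). *For every matched pair,*
$$\boxed{\ U_{\rm avg}\preceq\tfrac12U_{\rm base}\ \Longrightarrow\ L_{\rm avg}(\tau)\le L_{\rm base}(\tau)\quad\text{for all }\tau\ge0.\ }$$
*For every $q>1/2$, some matched pair satisfies $U_{\rm avg}\preceq qU_{\rm base}$ and has a loss delay. It can be chosen with two linear features, Gaussian data, and $G=C_2$.*

*Remark 5.7.* Low retention produces the largest parameter delays. When it holds in every direction, it also guarantees that the loss is never delayed.

## 6 Examples

The following examples are analytic; no numerical experiments are reported.

### 6.1 The cyclic construction

In Theorem 5.1 of Anonymous (2027), both Gram matrices are diagonal. Averaging multiplies the eigenvalue of each block $B\in\{S,N\}$ by a factor $q_G(\theta_B)\le1$, with strict inequality on $N$. Since $R$ is nonzero on $N$, Eq. (1) gives $L_{\rm avg}(\tau)<L_{\rm base}(\tau)$ for every $\tau>0$. The parameters of $N$ converge later, as that theorem states, yet they have removed more loss at every positive time.

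### 6.2 A critical queue

Take $\sigma(x)=x$, standard Gaussian data, $p=d$, and $\dim\mathrm{Fix}(G)=d/2$. Then $L_\infty(\tau)=e^{-\tau}$ and all jobs have mean length one. They arrive at rate $1$ for Base-RFM and at rate $1/2$ for Avg-RFM.

By Eq. (6) below, $\widetilde L_{\rm base}$ has Laplace transform $2/(s+\sqrt{s^2+4s})$, in agreement with the Marchenko–Pastur law. The same equation gives $\int_0^\infty\widetilde L_{\rm base}=\infty$ and $\int_0^\infty\widetilde L_{\rm avg}=2$. The gain from averaging therefore persists as $d\to\infty$.

### 6.3 A masked feature

Let $y,h,n$ be orthonormal functions, with scalar target $y$, invariant $h$, and $\mathsf Pn=0$. For $0<\eta<1$, consider the abstract features
$$\phi_1=y,\qquad \phi_2=N\big(\sqrt{1-\eta}\,y+\sqrt\eta\,h\big)+N^2n .$$
As $N\to\infty$, the Sherman–Morrison formula gives $\widehat L_{\rm base}(s)\to1/(s+1)$ and $\widehat L_{\rm avg}(s)\to\eta/(s+\eta)$. The limiting curves are $e^{-\tau}$ and $\eta e^{-\eta\tau}$.

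Base-RFM ignores the noisy second feature. Avg-RFM fits it immediately and then corrects the resulting error slowly. Lemma B.2 realizes these limits with ridge features of the form in Section 4.

## 7 Conclusion

Slower parameter convergence under orbit averaging need not mean slower denoising. Gaussian weights exclude loss delay asymptotically, while designed weights allow every behavior compatible with the Laplace order.

Our results concern the loss being optimized, and Theorem 5.1 has an additive error with no stated rate. They do not compare test errors after finite-sample training, nor do they treat a baseline trained on an unaugmented sample. Whether Theorem 5.1 extends to equivariant averaging of the full score is not settled here.

## References

Y. Ameur. The Calderón problem for Hilbert couples. *Arkiv för Matematik*, 41:203–231, 2003. See also *Interpolation between Hilbert spaces*, arXiv:1401.6090, Section 2.

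Anonymous. Equivariant diffusion can have a relatively larger generalization regime than non-equivariant one. Submitted to *ICLR*, 2027.

J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

A. Bodin and N. Macris. Model, sample, and epoch-wise descents: exact solution of gradient flow in the random feature model. arXiv:2110.11805, 2021.

T. Bonnaire, R. Urfin, G. Biroli, and M. Mézard. Why diffusion models don't memorize: the role of implicit dynamical regularization in training. *NeurIPS*, 2025.

B. Bordelon, A. Atanasov, and C. Pehlevan. A dynamical model of neural scaling laws. *ICML*, 2024.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.

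L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.

B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

F. Hansen and G. K. Pedersen. Jensen's operator inequality. *Bulletin of the London Mathematical Society*, 2003.

A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.

H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, and T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.

C. Louart, Z. Liao, and R. Couillet. A random matrix approach to neural networks. *Annals of Applied Probability*, 2018.

C. Lyle, M. van der Wilk, M. Kwiatkowska, Y. Gal, and B. Bloem-Reddy. On the benefits of invariance in neural networks. arXiv:2005.00178, 2020.

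J. Maass and J. Fontbona. Symmetries in overparametrized neural networks: a mean-field view. *NeurIPS*, 2024.

S. Mei, T. Misiakiewicz, and A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.

L. Morisset, A. Durmus, and A. Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290, 2026.

Q. Nguyen, M. Mondelli, and G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.

O. Nordenfors, F. Ohlsson, and A. Flinth. Optimization dynamics of equivariant and augmented neural networks. *TMLR*, 2025.

R. Urfin, T. Bonnaire, G. Biroli, and M. Mézard. First learn, then memorize: the spectral bias of diffusion models. arXiv:2609.35377, 2026.

## A Proofs for Gaussian Weights

Lemma A.1 identifies the Laplace transforms of the curves, Lemma A.2 converts transforms to times, and Lemma A.3 controls late times.

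We use Gaussian concentration in the following form (Boucheron et al., 2013, Theorem 5.5). A centered $L$-Lipschitz function $H$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda H}\le e^{\lambda^2L^2/2}$ for all real $\lambda$. Consequently, $\|H\|_r=O(L\sqrt r)$ for $r\ge1$.

### A.1 The resolvent at polynomial width

For a trace-class operator $\bar K\succeq0$, put
$$\Psi(\kappa)=\kappa-\frac{\kappa}{p}\operatorname{Tr}\big[\bar K(\bar K+\kappa)^{-1}\big]. \tag{4}$$
This function is convex, tends to $0$ as $\kappa\downarrow0$, and tends to infinity as $\kappa\to\infty$. For $s>0$, the equation $\Psi(\kappa)=s$ therefore has a unique positive root $\kappa(s)$, and $\kappa(s)\ge s$.

**Lemma A.1.** *Let $\phi:\mathbb R^d\to\mathcal H$ be $\ell$-Lipschitz and let $\phi_i=\phi(w_i)$ for independent standard Gaussian $w_i$. Put $K=\sum_{i\le p}\phi_i\otimes\phi_i$ and $\bar K=\mathbb EK$. Suppose that $\mathbb E\|\phi_1\|^2=O(1)$ and $\eta:=\ell\sqrt{\log p}+p^{-1/2}\to0$. For each fixed $s_0>0$, uniformly over $s\ge s_0$ and deterministic $\varrho\succeq0$ of trace one,*
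$$\mathbb E\Big|\,s\operatorname{Tr}\big[\varrho(K+s)^{-1}\big]-\kappa(s)\operatorname{Tr}\big[\varrho(\bar K+\kappa(s))^{-1}\big]\Big|=O(\eta).$$

*Proof.* Let $\Phi:\mathbb R^p\to\mathcal H$ have columns $\phi_i$, so that $K=\Phi\Phi^*$, and put $U=\Phi^*\Phi$. Define
$$Q=(K+s)^{-1},\qquad Q_1=(K-\phi_1\otimes\phi_1+s)^{-1},\qquad \omega=\langle\phi_1,Q_1\phi_1\rangle,\qquad \beta=\frac1{1+\mathbb E\omega}.$$
Since $\omega\le\|\phi_1\|^2/s_0$, the number $\beta$ is bounded away from zero. The Sherman–Morrison formula gives
$$Q_1\phi_1=(1+\omega)Q\phi_1,\qquad Q_1-Q=Q\phi_1\otimes Q_1\phi_1,\qquad s[(U+s)^{-1}]_{11}=\frac1{1+\omega}.$$

*Multiplicative concentration.* Set $\epsilon=\ell/\sqrt s$. The quantity $\langle v,(K+s)v\rangle^{1/2}$ is the norm of the pair $(\Phi^*v,\sqrt s\,v)$. Replacing $W$ by $W'$ changes it by at most $\ell\|W-W'\|_F\|v\|$, which is at most $\epsilon\|W-W'\|_F$ times its value. Hence
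$$K'+s\preceq e^{2\epsilon\|W-W'\|_F}(K+s).$$
The same argument applies to $U$. It follows that $\log(1+\omega)$ and $\log\operatorname{Tr}(\varrho Q)$ are $2\epsilon$-Lipschitz functions of $W$.

Put $H=\log(1+\omega)-\mathbb E\log(1+\omega)$ and
$$\zeta=\beta(1+\omega)-1=\frac{e^H-\mathbb Ee^H}{\mathbb Ee^H}.$$
Take $r=\log p$, which is eventually larger than $4$. Since $\mathbb Ee^H\ge1$ and $\epsilon\sqrt r\to0$,
$$\|\zeta\|_r\le2\|e^H-1\|_r\le2\|H\|_{2r}\,\|e^{|H|}\|_{2r}=O(\epsilon\sqrt r)=O(\eta).$$

*The mean resolvent.* Independence and exchangeability give
$$\beta\bar K\,\mathbb EQ_1=p\,\mathbb E[(1+\zeta)(\phi_1\otimes\phi_1)Q]=I-s\,\mathbb EQ+p\,\mathbb E[\zeta(\phi_1\otimes\phi_1)Q].$$
Let $S=\beta\bar K+s$, $B=S^{1/2}(\mathbb EQ)S^{1/2}$, and $B_1=S^{1/2}(\mathbb EQ_1)S^{1/2}$. These operators are bounded, and $0\preceq B\preceq B_1$. The preceding identity becomes
$$B_1-I=sS^{-1}(B_1-B)+p\,S^{-1/2}\,\mathbb E[\zeta(\phi_1\otimes\phi_1)Q]\,S^{1/2}. \tag{5}$$

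Fix unit vectors $x,x'$. Put $v=S^{1/2}x'$ and $h=\sqrt p\,\langle S^{-1/2}x,\phi_1\rangle$. Since $QKQ\preceq Q$,
$$p\,\mathbb E\langle\phi_1,Qv\rangle^2=\mathbb E\langle v,QKQv\rangle\le\|B_1\|.$$
Also, by independence of $\phi_1$ and $Q_1$,
$$\mathbb E\langle\phi_1,Q_1v\rangle^2\le s^{-1}\,\mathbb E\|\phi_1\|^2\;\mathbb E\langle v,Q_1v\rangle=O(\|B_1\|).$$
The formula for $Q_1-Q$ and Cauchy–Schwarz now give $\|B_1-B\|=O(p^{-1/2})\|B_1\|$.

Next, $\|h\|_2^2\le1/\beta$ and $h$ is $\epsilon\sqrt p$-Lipschitz, so $\|h\|_4=O(\sqrt p)$. Hölder's inequality yields
$$\|\zeta h\|_2\le\|\zeta\|_r\,\|h\|_2^{1-4/r}\,\|h\|_4^{4/r}=O(\eta).$$
Tested against $x$ and $x'$, the last term of (5) is $\mathbb E[\zeta h\sqrt p\,\langle\phi_1,Qv\rangle]=O(\eta)\|B_1\|^{1/2}$. Therefore
$$\|B_1-I\|\le O(\eta)\big(\|B_1\|+\|B_1\|^{1/2}\big).$$
This forces $\|B_1\|=O(1)$, and then $\|B_1-I\|+\|B-I\|=O(\eta)$.

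*The fixed point.* Both $\mathbb EQ$ and $\mathbb EQ_1$ thus lie between $(1-O(\eta))S^{-1}$ and $(1+O(\eta))S^{-1}$. Substituting into $1/\beta-1=p^{-1}\operatorname{Tr}(\bar K\,\mathbb EQ_1)$ gives
$$\beta+p^{-1}\operatorname{Tr}\big[\beta\bar K(\beta\bar K+s)^{-1}\big]=1+O(\eta).$$
As a function of $\beta>0$, the left side has slope at least one, and it equals one at $s/\kappa(s)$. Hence $s/\kappa(s)=\beta+O(\eta)=(1+O(\eta))\beta$. It follows that
$$\|s\,\mathbb EQ-\kappa(s)(\bar K+\kappa(s))^{-1}\|=O(\eta).$$
Finally, $s\operatorname{Tr}(\varrho Q)$ lies in $(0,1]$ and has a $2\epsilon$-Lipschitz logarithm. It is therefore $2\epsilon$-Lipschitz, and its standard deviation is $O(\eta)$. ∎

### A.2 From transforms to times

**Lemma A.2.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $f\in\mathcal C$, let $g:(0,\infty)\to[0,1]$ be nonincreasing, and let $\tau>0$. If $\sup_{s\ge1/\tau}s|\widehat f(s)-\widehat g(s)|\le\delta$, then $|f(\tau)-g(\tau)|\le\varepsilon$.*

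*Proof.* Rescale time so that $\tau=1$, and suppose there are counterexamples $(f_n,g_n)$ with $\delta_n\to0$. By compactness of $\mathcal C$ and Helly's selection theorem, a subsequence converges pointwise to $(f,g)$, with $f\in\mathcal C$ and $g$ nonincreasing. Their Laplace transforms agree on $[1,\infty)$, so $f=g$ almost everywhere. Continuity of $f$ and monotonicity of $g$ give $f(1)=g(1)$, a contradiction. ∎

### A.3 A spectral gap from diffusion noise

The next proof applies the familiar Hermite–Gershgorin argument (see Nguyen et al., 2021) conditionally on the clean sample.

**Lemma A.3.** *Under the assumptions of Section 5.2, suppose that $\sigma$ is not affine. There is a constant $c>0$ such that $U_{\rm base}\succeq cI_p$ with probability tending to one.*

*Proof.* Put $n_i=\|w_i\|^2/d$ and $\Omega_{ij}=w_i^\top w_j/(\|w_i\|\|w_j\|)$. By concentration and a union bound, with probability tending to one, all $n_i$ lie in $[1/2,2]$ and $|\Omega_{ij}|\le d^{-1/4}$ for $i\ne j$. Work on this event. For $k\ge k_0=\lceil4C\rceil+4$, Gershgorin's theorem gives $\Omega^{\circ k}\succeq I/2$ for the entrywise power.

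Let $h_k(x,n)$ be the $k$th coefficient of $z\mapsto\sigma(x+\sqrt{\Delta_tn}\,z)$ in the orthonormal Hermite basis. Put $x_i=e^{-t}w_i^\top X/\sqrt d$ and $D_k=\operatorname{diag}(h_k(x_i,n_i))$. Mehler's formula gives
$$\mathbb E_\xi[\phi_{\rm base}\phi_{\rm base}^\top]=\sum_{k\ge0}D_k\,\Omega^{\circ k}D_k .$$
Every summand is positive semidefinite, so
$$U_{\rm base}\succeq\tfrac12\operatorname{diag}\big(\mathbb E_X\,m(x_i,n_i)\big),\qquad m=\sum_{k\ge k_0}h_k^2 .$$
The function $m$ is the squared Gaussian $L^2$ distance of $\sigma(x+\sqrt{\Delta_tn}\,\cdot)$ from the polynomials of degree below $k_0$. It is continuous. It is also positive, because a Lipschitz polynomial is affine.

Since $\mathbb E_Xx_i^2\le2C$, we have $|x_i|\le2\sqrt C$ with probability at least $1/2$. We may take $c$ to be one quarter of the minimum of $m$ on $[-2\sqrt C,2\sqrt C]\times[1/2,2]$. ∎

### A.4 Proof of Theorem 5.1

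*The queue transform.* Fix $M$ and define $\Psi$ and $\kappa=\kappa(s)$ from $\bar K_M$ by (4). The compound Poisson formula gives $\mathbb Ee^{\kappa(u-Z_M(u))}=e^{u\Psi(\kappa)}$. Hence $e^{\kappa(u-Z_M(u))-su}$ is a martingale.

For $x>0$, let $T_x=\inf\{u:u-Z_M(u)>x\}$. The process has no upward jumps, so it equals $x$ at $T_x$ whenever $T_x$ is finite. The stopped martingale is bounded and tends to zero on $\{T_x=\infty\}$. Optional stopping gives $\mathbb Ee^{-sT_x}=e^{-\kappa x}$.

Since $\{I_M(\tau)>x\}=\{T_x<\tau\}$, the value of $I_M$ at an independent exponential time of rate $s$ is exponential with rate $\kappa$. Therefore
$$s\int_0^\infty e^{-s\tau}\widetilde L_M(\tau)\,d\tau=\kappa\,\widehat L_\infty(\kappa)=\kappa\operatorname{Tr}\big[\varrho(\bar K_M+\kappa)^{-1}\big]. \tag{6}$$

*Part (a).* Both $w\mapsto\phi_w$ and $w\mapsto\mathsf P\phi_w$ are $\ell$-Lipschitz with
$$\ell^2=\operatorname{Lip}(\sigma)^2\,\|\mathbb EX_tX_t^\top\|/d=O(1/d).$$
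Their norms are at most $|\sigma(0)|+\ell\|w\|$, so Lemma A.1 applies. It shows that $s\widehat L_M(s)$ differs from (6) by $o(1)$ in $L^1$, uniformly over $s\ge1/T$.

Both expressions are nondecreasing in $s$ and lie in $[0,1]$. Expression (6) is deterministic and continuous, and tends to one. For any integer $k$, choose at most $k+1$ points, starting at $1/T$, such that (6) increases by at most $1/k$ between consecutive points and after the last. By monotonicity, the supremum of the difference over $s\ge1/T$ exceeds its maximum at these points by at most $1/k$. The supremum thus tends to zero in probability. Since $L_M\in\mathcal C$ and $\widetilde L_M$ is nonincreasing, Lemma A.2 proves (a).

*Part (b).* By (2), the queues can be coupled so that $Z_{\rm base}=Z_{\rm avg}+Z_\perp$, where $Z_\perp$ is an independent arrival process built from $\bar K_\perp$. Then $I_{\rm base}\le I_{\rm avg}$ on every path.

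With probability $\pi(\tau)$, the process $Z_\perp$ brings a job of length at least $\tau/2$ by time $\tau/2$. On this event, for $u\in[\tau/2,\tau]$,
$$u-Z_{\rm base}(u)\le\tau/2-Z_{\rm avg}(\tau/2).$$
Hence $I_{\rm base}(\tau)\le I_{\rm avg}(\tau/2)$. The event is independent of $Z_{\rm avg}$ and $L_\infty$ is nonincreasing, so
$$\widetilde L_{\rm base}(\tau)\ge\pi(\tau)\,\widetilde L_{\rm avg}(\tau/2)+(1-\pi(\tau))\,\widetilde L_{\rm avg}(\tau).$$

*Part (c).* Parts (a) and (b) handle $[0,T]$. On the event of Lemma A.3, all nonzero eigenvalues of $K_{\rm base}$ are at least $c$. Simultaneously for all $\tau\ge T$,
$$L_{\rm avg}(\tau)\le L_{\rm avg}(T)\le L_{\rm base}(T)+o_{\mathbb P}(1)\le L_{\rm base}(\tau)+e^{-cT}+o_{\mathbb P}(1).$$
Since $T$ is arbitrary and the difference of the curves vanishes at $\tau=0$, (c) follows. ∎

## B Proofs for Arbitrary Weights

A *compression pair* is a pair of functions
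$$\big(\langle y,e^{-\tau K}y\rangle,\ \langle y,e^{-\tau PKP}y\rangle\big),$$
where $K\succeq0$ is a real matrix, $P$ is an orthogonal projector, and $y=Py$ is a unit vector. We show that these approximate all solutions of (3), and then realize them by orbit averaging.

### B.1 From the Laplace order to compressions

We use the following finite-dimensional case of Ameur (2003). The real version follows from the complex one by taking real parts.

**Ameur's theorem.** *Let $A$ and $B$ be positive definite operators on finite-dimensional real Hilbert spaces. Suppose that vectors $x,x'$ satisfy*
$$\langle x',B(B+s)^{-1}x'\rangle\le\langle x,A(A+s)^{-1}x\rangle\qquad\text{for all }s>0.$$
*Then there is a linear map $T$ with $Tx=x'$, $T^*T\preceq I$, and $T^*BT\preceq A$.*

**Lemma B.1.** *Every $(b,a)\in\mathcal C^2$ satisfying (3) is a pointwise limit of compression pairs.*

*Proof.* Let $\mu$ and $\nu$ represent $b$ and $a$, respectively. Write $\Gamma_\mu(s)=\int\frac{x}{x+s}\,d\mu(x)$, with integrand one at $x=\infty$. Condition (3) reads $\Gamma_\mu\le\Gamma_\nu$.

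*Finite supports.* Let $\mu_n$ be the image of $\mu$ under $x\mapsto\min\{\lfloor nx\rfloor/n,\,n\}$. Let $\nu_n$ be the image of $\nu$ under $x\mapsto\min\{\lceil nx\rceil/n,\,n^3\}$. Put $\theta=n/(n+1)$. For $s\le n^2$,
$$\Gamma_{\nu_n}(s)\ge\theta\,\Gamma_\nu(s)\ge\theta\,\Gamma_{\mu_n}(s).$$
For $s\ge n^2$, monotonicity of $s\Gamma_{\nu_n}(s)$ and the support bound on $\mu_n$ give
$$s\Gamma_{\nu_n}(s)\ge\theta n^2\,\Gamma_{\mu_n}(n^2)\ge\theta^2\!\int x\,d\mu_n\ge\theta^2s\,\Gamma_{\mu_n}(s).$$
Thus $\theta^2\mu_n+(1-\theta^2)\delta_0$ and $\nu_n$ satisfy the same order. Translating both measures by $1/n$ multiplies both curves by $e^{-\tau/n}$, which preserves (3). The resulting measures converge weakly to $\mu$ and $\nu$. It therefore suffices to treat finite supports in $(0,\infty)$.

*Dilation.* Let $A$ and $B$ be multiplication by $x$ on $L^2(\nu)$ and $L^2(\mu)$. Ameur's theorem gives $T$ with $T1=1$, $T^*T\preceq I$, and $T^*BT\preceq A$. For $0<r<1$, the operator $D=(I-r^2T^*T)^{1/2}$ is invertible. Define
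$$\iota f=(rTf,\,Df),\qquad K=B\oplus D^{-1}(A-r^2T^*BT)D^{-1}.$$
Then $\iota$ is an isometry, $K\succeq0$, and $\iota^*K\iota=A$. Take $P=\iota\iota^*$ and $y=\iota1$. The compressed curve is exactly $a$. The uncompressed curve is $r^2b$ plus a term in $[0,1-r^2]$. Let $r\uparrow1$. ∎

### B.2 From compressions to normalized weights

**Lemma B.2.** *Under the assumptions of Section 5.3, every compression pair is attainable with the restrictions listed in Theorem 5.3.*

*Proof.* Choose coordinates $\mathbb R\oplus\mathbb R^m\oplus\mathbb R^k$ in which $y$ is the first basis vector and $P$ retains the first two summands. Write $K=\sum_{i=1}^nf_if_i^\top$ with $f_i=(\alpha_i,\beta_i,\gamma_i)$. We encode the $m$ invariant coordinates by quadratic functions and the $k$ remaining coordinates by linear functions.

*The action.* Let $V$ be a faithful orthogonal representation of $G$ with no nonzero fixed vector, and put $l=\dim V$. Such a representation is obtained by deleting the fixed part of any faithful one. Take standard Gaussian data on
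$$\mathbb R^d=\mathbb Re_0\oplus V^{2m}\oplus V^k\oplus V^N .$$
Then $X_t$ is standard Gaussian and the target is $-z_0e_0$. Denote the components of $z$ in $V^{2m}$ by $z_j^\pm$, $j\le m$. Choose a unit vector $v_j$ in each copy of $V$ in $V^k$. The functions
$$z_0,\qquad \operatorname{sgn}(a_2)\,\frac{\|z_j^+\|^2-\|z_j^-\|^2}{2\sqrt l}\quad(j\le m),\qquad v_j^\top z\quad(j\le k)$$
are orthonormal. They define an isometry $\iota:\mathbb R^{1+m+k}\to\mathcal H$ with $\iota y=z_0$ and $\mathsf P\iota=\iota P$.

*The rows.* Fix $b_0>0$ larger than every $|\beta_{ij}|$. Make the following independent uniform choices:

- an index $i\le n$ and a sign $\varsigma\in\{\pm1\}$;
- in each copy of $V$ in $V^{2m}$, one of the $2l$ signed basis vectors, denoted $e_j^\pm$;
- an index $r\le N$.

Put
$$u'=\frac{\varsigma}{a_1}\Big(\alpha_ie_0+\sum_j\gamma_{ij}v_j\Big),\qquad u''=\Big(\frac{\sqrt l}{|a_2|}\Big)^{1/2}\sum_{j,\pm}\sqrt{b_0\pm\varsigma\beta_{ij}}\;e_j^\pm .$$
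For small $\epsilon>0$, set
$$u=\epsilon u'+\sqrt\epsilon\,u'',\qquad w=\sqrt d\,\big(u+\sqrt{1-\|u\|^2}\;\tilde v_r\big),$$
where $\tilde v_r$ is a fixed unit vector in the $r$th copy of $V$ in $V^N$. List all outcomes, with multiplicity, as the rows of $W$. Each row has norm $\sqrt d$, and $K_{\rm base}/p=\mathbb E[\phi_w\otimes\phi_w]$. Here and below, $\mathbb E$ averages over the finite choices.

*Removing the last summand.* Let $\psi_u$ be $\phi_w$ integrated over the coordinates in $V^N$. Mehler's formula gives
$$\psi_u(z)=\sum_{j\ge1}\frac{a_j}{j!}\,\|u\|^j\,\mathrm{He}_j\big(u^\top z/\|u\|\big).$$
For fixed $u$, the $N$ functions $\phi_w-\psi_u$ are centered and independent given the other coordinates. They are therefore orthogonal, and their norms are at most $\|\sigma(Z)\|_2$. Expanding the tensor square gives
$$\big\|\mathbb E[\phi_w\otimes\phi_w]-\mathbb E[\psi_u\otimes\psi_u]\big\|\le3\|\sigma(Z)\|_2^2\,N^{-1/2}.$$
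Choose $N\ge\epsilon^{-6}$, so that this error is $O(\epsilon^3)$.

*The leading term.* Negating the coordinates in $V^{2m}$ fixes $z_0$, commutes with $\mathsf P$, and preserves the law of $u$. In both curves generated by $\mathbb E[\psi_u\otimes\psi_u]$, we may therefore replace $\psi_u$ by its even part under this reflection. By the Hermite expansion, that part is $\epsilon\chi+O(\epsilon^{3/2})$ in $\mathcal H$, where
$$\chi=a_1\,u'^\top z+\frac{a_2}2\big((u''^\top z)^2-\|u''\|^2\big).$$

Given $(i,\varsigma)$, the mean of $u''u''^\top$ is block diagonal, with blocks $(b_0\pm\varsigma\beta_{ij})I_l/(|a_2|\sqrt l)$. Hence
$$\chi=\varsigma\,\iota f_i+h_0+\chi'.$$
Here $h_0$ is a fixed multiple of $\sum_j(\|z_j^+\|^2+\|z_j^-\|^2-2l)$. The term $\chi'$ has mean zero given $(i,\varsigma)$, and it is a quadratic form whose diagonal blocks have trace zero.

Centered Gaussian quadratic forms with symmetric matrices $H,H'$ have inner product $2\operatorname{Tr}(HH')$ and are orthogonal to linear functions. Thus $h_0+\chi'$ is orthogonal to the range of $\iota$. The cross terms vanish in expectation, so
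$$\mathbb E[\chi\otimes\chi]=n^{-1}\iota K\iota^*+\mathbb E\big[(h_0+\chi')\otimes(h_0+\chi')\big].$$
The range of $\iota$ reduces both this operator and $\mathsf P$. On it, they act as $K/n$ and $P$.

Finally, use the time unit $n/(p\epsilon^2)$. For positive semidefinite operators, $\|e^{-\tau A}-e^{-\tau B}\|\le\tau\|A-B\|$. Both learning curves therefore differ from the given compression pair by $O(\tau\sqrt\epsilon)$. Let $\epsilon\downarrow0$. ∎

### B.3 Proofs of Theorem 5.3 and Corollary 5.4

*Necessity.* For each target coordinate,
$$\langle y_a,(K_{\rm base}+s)^{-1}y_a\rangle=\sup_{v\in\mathcal H}\big\{2\langle y_a,v\rangle-\langle v,(K_{\rm base}+s)v\rangle\big\}.$$
Restricting the supremum to invariant $v$ gives $\langle y_a,(K_{\rm avg}+s)^{-1}y_a\rangle$. Summing over coordinates shows that $\widehat L_{\rm avg}\le\widehat L_{\rm base}$. This inequality survives a common change of time unit and bounded pointwise limits.

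*Sufficiency.* Combine Lemmas B.1 and B.2 by a diagonal argument in the metrizable space $\mathcal C^2$. ∎

*Proof of Corollary 5.4.* The function $a(\tau)=(1+\tau)^{-2}$ has representing measure $d\nu=xe^{-x}dx$, and $\int x^{-1}d\nu=1$. Concavity of $u\mapsto u/(1+su)$ gives
$$\widehat a(s)=\int\frac{x^{-1}}{1+sx^{-1}}\,d\nu(x)\le\frac1{1+s}=\widehat b(s).$$
For $0\le c<\varepsilon$, the pair $(c+(1-c)b,\ c+(1-c)a)$ also satisfies (3). With $\varepsilon'=(\varepsilon-c)/(1-c)$, its curves reach $\varepsilon$ at times $\log(1/\varepsilon')$ and $\varepsilon'^{-1/2}-1$. The ratio of the second time to the first diverges as $c\uparrow\varepsilon$. Both curves are strictly decreasing, so the crossing times of approximating matched pairs converge to these values. ∎

## C Proof of the Retention Threshold

*Sufficiency.* The inequalities $(1+x)e^{-x}\le1$ and $\tanh(x/2)\le x/2$ give
$$\frac1{1+x}\le F(x)\le\frac1{1+x/2}\qquad(x\ge0).$$
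Matrix inversion reverses the semidefinite order. If $U_{\rm avg}\preceq U_{\rm base}/2$, then
$$F(\tau U_{\rm avg})\succeq(I+\tau U_{\rm avg})^{-1}\succeq(I+\tau U_{\rm base}/2)^{-1}\succeq F(\tau U_{\rm base}).$$
Equation (1) proves the claim.

*Sharpness.* We may assume $q<1$. Choose $q'\in(1/2,q)$. Since $1-F(\lambda)\ge1-1/\lambda$, a sufficiently large $\lambda$ satisfies
$$(1-F(\lambda))(1+2q'/\lambda)>1 .$$
For small $\epsilon>0$, put
$$B=\operatorname{diag}(\epsilon,1/\epsilon),\qquad v=\big(\sqrt{\epsilon q'/\lambda},\ \sqrt{1-\epsilon q'/\lambda}\big)^\top,\qquad A=\lambda vv^\top .$$
As $\epsilon\downarrow0$, we have $1-F(\epsilon)\sim\epsilon/2$, and so
$$\lambda\,v^\top B^{-1}v\to q',\qquad v^\top(I-F(B))^{-1}v\to1+2q'/\lambda .$$
For small $\epsilon$, the first limit gives $A\prec qB$. The second shows that
$$F(A)-F(B)=I-F(B)-(1-F(\lambda))\,vv^\top$$
has a negative eigenvalue. Both properties persist after adding a small positive multiple of $I$ to $A$, so we may take $A$ invertible.

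Choose $r\in\mathbb R^2$ with $r^\top(F(A)-F(B))r<0$, scaled so that $r^\top A^{-1}r=1$. Then $A=rr^\top+r'r'^\top$ for some $r'\in\mathbb R^2$.

Let $d=4$ and $\sigma(x)=x$, and let $C_2$ negate the last two coordinates. For $N\ge1$, choose Gaussian data with $X_t\sim\mathcal N(0,\operatorname{diag}(1,N^2,1,1))$. Set
$$W/\sqrt d=\big(r,\ \ r'/N,\ \ (B-A)^{1/2}\big)\in\mathbb R^{2\times4}.$$
Then $U_{\rm avg}=A$, $U_{\rm base}=B$, and $R=-P_GW^\top/\sqrt d$. In particular, $R^\top R=rr^\top+N^{-2}r'r'^\top$. For large $N$, Eq. (1) gives $L_{\rm avg}(1)>L_{\rm base}(1)$. ∎
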